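# The Sample Complexity of Multi-Label Hypothesis Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-label learning rests on the belief that related labels are easier to learn together. For boosted ensembles under Hamming loss, we determine how much easier they are. Consider $L$ labels and base hypotheses of VC-dimension $d$. Learning each label separately takes $\Theta(B^2d/\epsilon)$ examples, where $B$ is the usual inverse margin. We propose a boosting approach, JHR, that needs only $O((\Gamma^2d+B^2\ln 2L)/\epsilon)$ examples, where $\Gamma$ is the normalized $\ell_\infty\to\ell_2$ norm of the matrix of voting weights. The saving can reach a factor of order $L$. It holds for every input distribution and arbitrarily dependent labels, and requires no knowledge of the label relationship. When the labels are numerous, we prove that the better of these two bounds is optimal up to constants. Moreover, the saving is beyond two standard routes. Every efficient black-box reduction to a single-label base learner can lose all but a logarithmic factor of it, and no uniform margin bound can establish it.

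**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-label learning, label relationship, boosting, sample complexity

## 1. INTRODUCTION

In multi-label learning, each training instance is annotated for many concepts at once. A photograph is tagged with the objects it shows, and a gene with the functions it serves. The baseline method trains one classifier per label, and much of the field consists of attempts to beat it by exploiting label relationship. Zhang and Zhou [30] call a full understanding of this relationship the field's holy grail.

Huang, Yu and Zhou [10] gave the problem a concrete form. Their MAHR approach boosts all labels together and lets each label reuse hypotheses of the others, with signed weights learned from data. They argued that reuse reduces the capacity of the learning system. This raises three questions. How many examples can reuse save? Which relationships produce the saving? Can a learner obtain it without being told the relationship? Multi-task theory does not answer them, because it gives every task its own independent sample. Here there is one sample, and its labels may be arbitrarily dependent.

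In this paper, we answer all three. Let the label scores be $W\boldsymbol h(x)$, where $\boldsymbol h=(h_1,\dots,h_k)$ lists base hypotheses and $W\in\mathbb R^{L\times k}$ holds the voting weights, scaled so that the desired margin is 1. Define

$$B(W)^2=\frac1L\sum_{l=1}^L\ \max_{s\in[-1,1]^k}(Ws)_l^2,\qquad \Gamma(W)^2=\max_{s\in[-1,1]^k}\ \frac1L\sum_{l=1}^L(Ws)_l^2. \tag{1}$$

The first quantity is the mean squared $\ell_1$ norm of the rows, as in classical margin theory. The second exchanges the maximum and the average, and so depends on how the labels share hypotheses. Our results are as follows.

1. **Reuse replaces $B$ by $\Gamma$ in front of the VC-dimension.** The JHR (Joint Hypothesis Reuse) approach competes with every ensemble at rate $(d(1+\Gamma^2)+B^2\ln 2L)/m$ from $m$ examples. It knows none of $W,\boldsymbol h,k,B,\Gamma$ (Theorem 1).
2. **The rate is optimal.** For many labels, the sample complexity is $\Theta((\Gamma^2d+B^2\min\{d,\ln L\})/\epsilon)$, against $\Theta(B^2d/\epsilon)$ for separate learning (Theorem 2). The coefficient $\Gamma^2$ is also necessary, up to a factor $\ln(eL)$, for each individual reuse matrix, even a known one (Theorem 3).
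3. **Reductions to binary classification lose the saving.** There are noise-free problems where JHR needs $O(d+L\ln L)$ examples, while any method making $T$ calls to an exact single-label base learner needs $\Omega(dL/\ln(2TL))$ (Theorem 4).
4. **Uniform convergence fails at this rate**, even with polylogarithmic slack (Theorem 5).

Section 2 reviews earlier work. Section 3 describes and analyzes JHR. Section 4 proves the lower bounds, and Section 5 closes with open questions.

## 2. RELATED WORK

Multi-label approaches are commonly divided into problem transformation and algorithm adaptation [28]. Binary relevance, classifier chains [21] and MAHR [10] reach the base class only through a single-label learner. AdaBoost.MH [24] can fit one base hypothesis to all labels at once. Theorem 4 separates these two kinds of access. Dembczyński et al. [4] showed that the Bayes classifier for Hamming loss depends only on the conditional marginals, so any benefit of label dependence must come from estimation.

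For one label, margin theory [23] led to the optimal sample complexity $\Theta(B^2d/\epsilon)$ of Larsen and Ritzert [12], recently refined for particular base classes [3]. For many labels, recent bounds have mild dependence on $L$ and, in some cases, fast rates [22, 29, 32]. In particular, Reeve and Kabán [22] treat multi-output boosting. Such bounds control the price of having many labels. They also cover $L$ copies of a single label, so they cannot show a gain over separate learning.

Baxter [2] and Maurer et al. [15] showed that $L$ independently sampled tasks divide the cost of a shared representation by $L$. Lounici et al. [14] proved related gains for group-sparse regression with independent noise. The closest precedent for our phenomenon is due to Obozinski et al. [18]. For support recovery in linear regression with a shared Gaussian design, they found a gain for orthogonal coefficient vectors and none for identical ones. Our results concern classification over arbitrary VC classes, with no assumption on the inputs or the noise.

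We borrow several ideas. The loss is split into a label-free part and a linear part, as in Patrini et al. [19]. An earlier predictor serves as a control variate, as in prediction-powered inference [1]. The test instance is treated symmetrically with training instances, as in [9]. Lemma 1 is a form of the little Grothendieck theorem with Pietsch factorization [20], and Lemma 2 is the usual Frank–Wolfe argument [11]. Learnability without uniform convergence is known in stochastic convex optimization [25]. Our example of it uses a decoding identity from private information retrieval [5, 13].

## 3. JHR

Examples $(x,Y)$ are drawn i.i.d. from an arbitrary distribution on $\mathcal X\times\{\pm1\}^L$. The base class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC-dimension at most $d$, where $d\ge1$. An *ensemble* is a function $F=W\boldsymbol h$ with any finite number of base hypotheses. Note that

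$$\Gamma(W)\le B(W)\le\sqrt L\,\Gamma(W),\qquad \Gamma(W)\le\|W\|\sqrt{k/L}.$$

Unmarked norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive universal constants that may change between occurrences. We assume the usual measurability conditions and set $\operatorname{sign}(0)=1$.

Let $\psi(u)=1+u^2$ for $|u|\le1$, and $\psi(u)=2|u|$ otherwise. Then $\psi'=2\operatorname{clip}$, where $\operatorname{clip}$ truncates to $[-1,1]$. The modified Huber loss [31] is

$$\ell(u,y)=\psi(u)-2yu.$$

It vanishes when $yu\ge1$, equals $(y-u)^2$ when $|u|\le1$, and does not increase under clipping. The Hamming loss and the *margin loss* of $F:\mathcal X\to\mathbb R^L$ are

$$err(F)=\mathbb E\,\frac1L\sum_l I[\operatorname{sign}F_l(x)\ne Y(l)],\qquad R(F)=\mathbb E\,\frac1L\sum_l\ell(F_l(x),Y(l)).$$

Clearly $err(F)\le R(F)$.

### 3.1 The Algorithm

An *atom* $(a,h)\in\mathbb R^L\times\mathcal H$ is a hypothesis together with the weights at which the labels reuse it. For a finitely supported distribution $\mu$ over atoms, called a *mixture*, put

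$$F_\mu(x)=\mathbb E_\mu[a\,h(x)],\qquad Q_\mu=\mathbb E_\mu[aa^\top],\qquad b_\mu=\mathbb E_\mu|a|,$$

where the absolute value is taken coordinatewise. The matrix $Q_\mu$ records how pairs of labels share hypotheses. JHR uses the penalty

$$\Omega(\mu)=d\Big(\ln\operatorname{tr}e^{Q_\mu}+\frac{\operatorname{tr}Q_\mu}{L}\Big)+\ln(2L)\|b_\mu\|^2.$$

Since $Q_\mu$ is positive semidefinite,

$$d\|Q_\mu\|+\ln(2L)\|b_\mu\|^2\le\Omega(\mu)\le 2d\|Q_\mu\|+d\ln L+\ln(2L)\|b_\mu\|^2. \tag{2}$$

JHR works in stages. A stage receives a previous predictor $p:\mathcal X\to[-1,1]^L$, labeled examples $(x_i,Y_i)_{i\le n}$, and instances $x_{n+1},\dots,x_{2n}$ whose labels it ignores. With residuals $r_i=Y_i-p(x_i)$, it minimizes $\Phi(\mu)=J(F_\mu)+\lambda\Omega(\mu)$, where

$$J(F)=\sum_{i>n}\Big[\sum_l\psi(F_l(x_i))-2p(x_i)\cdot F(x_i)\Big]-2\sum_{i\le n}r_i\cdot F(x_i). \tag{3}$$

Thus $J$ estimates the loss on the last $n$ instances. Only a term that is *linear* in $F$ has to be estimated from other data.

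The *joint base learner* receives vectors $u_i\in\mathbb R^L$, a positive definite matrix $M$ and a nonnegative vector $\tau$. It returns

$$(a,h)\in\arg\min_{a\in\mathbb R^L,\,h\in\mathcal H}\ a^\top Ma+\tau\cdot|a|-2\sum_i h(x_i)\,a\cdot u_i. \tag{4}$$

This is a penalized least-squares fit of one hypothesis to all labels.

**Algorithm 1. The JHR algorithm**

*Procedure* $\mathrm{Boost}\big(p,(x_i,Y_i)_{i\le n},(x_i)_{i>n}\big)$:

1. Start with $\mu$ concentrated on an atom with $a=0$.
2. For $t=0,\dots,T-1$, with $T$ given in Lemma 2:
   - Set $u_i=r_i$ for $i\le n$, and $u_i=p(x_i)-\operatorname{clip}F_\mu(x_i)$ for $i>n$.
   - Set $M=\lambda d\,(e^{Q_\mu}/\operatorname{tr}e^{Q_\mu}+\mathrm{Id}/L)$ and $\tau=2\lambda\ln(2L)\,b_\mu$.
   - Obtain $(a,h)$ from Eq. 4, and set $\mu\leftarrow\frac{t}{t+2}\mu+\frac2{t+2}\delta_{(a,h)}$.
3. Return $\mu$.

*Main procedure*, given $m\ge8$ examples and $\lambda\ge1$:

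1. Set $p_0=0$ and $K=\lfloor\log_2m\rfloor-2$.
2. For $j=1,\dots,K$:
   - Take $2n$ unused examples, where $n=2^j$, and draw $i_j$ uniformly from $\{n+1,\dots,2n\}$.
   - Define $p_j(x)=\operatorname{clip}F_\mu(x)$, where $\mu$ is the output of Boost on $p_{j-1}$ and these data, with $x_{i_j}$ replaced by $x$.
3. Output $p_K$.

### 3.2 Measuring Label Relationship

We measure the complexity of an ensemble by

$$D(W)=d\big(1+\Gamma(W)^2\big)+B(W)^2\ln(2L).$$

If the labels use disjoint sets of hypotheses, then $\Gamma=B$. The same holds if all labels are identical. A small $\Gamma$ requires labels that use the *same hypotheses in different ways*.

For example, suppose each label $l$ has its own ensemble $g_l\in\operatorname{conv}(\pm\mathcal H)$, and reuse produces the scores $Ag$ for an unknown $L\times L$ matrix with $\|A\|\le1$. The matrix need not be symmetric. Then $D=O(d+L\ln 2L)$, although $B^2d$ can equal $Ld$.

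As a second example, let $W$ have independent entries $\pm1/\sqrt k$. Then $B^2=k$, and $\Gamma^2=O(1+k/L)$ with high probability, so $D=O(d+kd/L+k\ln 2L)$. The multi-task rate $kd/L$ therefore survives on shared instances, up to the two additive terms.

The next lemma connects $D$ with the penalty.

**LEMMA 1.** *Every ensemble $W\boldsymbol h$ equals $F_\mu$ for a mixture $\mu$ with $\Omega(\mu)\le4L\,D(W)$.*

PROOF. The case $W=0$ is immediate, so assume $W\ne0$. Let $w_j$ be its columns. For a positive probability vector $\theta$, give mass $\theta_j$ to the atom $(w_j/\theta_j,h_j)$. Then $F_\mu=W\boldsymbol h$, $\|b_\mu\|^2=LB^2$ and $Q_\mu=\sum_jw_jw_j^\top/\theta_j$. Let $\rho$ range over positive semidefinite matrices of trace 1. The minimax theorem gives

$$\inf_\theta\|Q_\mu\|=\max_\rho\inf_\theta\sum_j\frac{w_j^\top\rho w_j}{\theta_j}=\max_\rho\Big(\sum_j\sqrt{w_j^\top\rho w_j}\Big)^2.$$

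For $\xi\sim N(0,\rho)$,

$$\sum_j\sqrt{w_j^\top\rho w_j}=\sqrt{\pi/2}\ \mathbb E\max_{s\in[-1,1]^k}\xi\cdot Ws\le\sqrt{\pi L/2}\ \Gamma\,\mathbb E\|\xi\|\le\sqrt{\pi L/2}\ \Gamma.$$

Hence some $\theta$ gives $\|Q_\mu\|\le2L\Gamma^2$. Now apply Eq. 2. □

### 3.3 Convergence Analysis

We first bound the number of boosting rounds.

**LEMMA 2.** *Let $\beta=2\lambda(d+\ln 2L)$, $a_{\max}=8nL^{3/2}$ and $T=\lceil16\beta a_{\max}^4/L\rceil$. The output $\hat\mu$ of Boost satisfies $\Phi(\hat\mu)\le\Phi(\mu)+L$ for every mixture $\mu$.*

PROOF. The objective is a convex function of $z(\mu)=((F_\mu(x_i))_{i\le2n},Q_\mu,b_\mu)$, which is linear in $\mu$. Its gradient is $\beta$-Lipschitz in the Euclidean norm of $z$, because $\psi'$ is 2-Lipschitz and the gradient of $\ln\operatorname{tr}e^Q$ is 1-Lipschitz in Frobenius norm [17]. The expression in Eq. 4 is the inner product of the current gradient with $z(\delta_{(a,h)})$.

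The minimum in Eq. 4 is at most 0. Also $M\succeq\mathrm{Id}/L$ and $\|u_i\|\le2\sqrt L$. Hence $\|a\|^2/L\le8n\sqrt L\,\|a\|$, that is, $\|a\|\le a_{\max}$. All selected atoms and all iterates therefore have $\|z\|^2\le2a_{\max}^4$.

Let $\mu_t$ be the mixture after $t$ rounds, $e_t=\Phi(\mu_t)-\Phi(\mu)$ and $\alpha_t=2/(t+2)$. Since $z(\mu)$ is an average over atoms, its inner product with the gradient is at least that of the selected atom. Smoothness and convexity then give

$$e_{t+1}\le(1-\alpha_t)e_t+4\alpha_t^2\beta a_{\max}^4.$$

By induction, $e_t\le16\beta a_{\max}^4/(t+2)$ for $t\ge1$. □

For generalization we use two known results. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and write $\omega(S)=\mathbb E\sup_{u\in S}g\cdot u$.

**LEMMA 3.** (a) [8] *Under any probability measure on finitely many instances and for $0<\varepsilon\le1$, the class $\mathcal H$ contains an $L_2$ $\varepsilon$-net of size at most $(C/\varepsilon)^{2d}$.*

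(b) [27] *For bounded $S\subset\mathbb R^n$, the width $\omega(S)$ is within universal constant factors of*
$$\inf\ \sup_{u\in S}\sum_{t\ge0}2^{t/2}\operatorname{dist}(u,S_t),$$
*where the infimum is over subsets $S_t\subseteq S$ with $|S_0|=1$ and $|S_t|\le2^{2^t}$.*

The following inequality is the key step. It charges the choice of $h$ and the choice of $a$ to two different norms.

**LEMMA 4.** *Fix $x_1,\dots,x_n$ and a matrix $V\in\mathbb R^{n\times L}$ with columns $v_l$. There is a random variable $Z=Z(g)\ge0$ with $\mathbb EZ^2\le C$ such that, for all atoms $(a,h)$,*

$$\sum_ig_ih(x_i)(Va)_i\le Z\Big(\sqrt d\,\|Va\|+\sqrt{\ln 2L}\sum_l|a_l|\,\|v_l\|\Big).$$

PROOF. Write $u\circ h=(u_ih(x_i))_i$. We first show that every subset $S$ of the unit ball satisfies

$$\omega(S\circ\mathcal H)\le C\big(\omega(S)+\sqrt d\big). \tag{5}$$

Take nearly optimal sets $S_t$ in Lemma 3(b). For $u\in S_t$, apply Lemma 3(a) with weights proportional to $u_i^2$. This gives a set $\mathcal N_t(u)\subseteq\mathcal H$ of size at most $2^{2^t}$ such that each $h\in\mathcal H$ has an $h'\in\mathcal N_t(u)$ with

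$$\|u\circ h-u\circ h'\|\le\varepsilon_t:=C\,2^{-2^t/(2d)}.$$

(If $u=0$ or $\varepsilon_t\ge2$, one hypothesis suffices.) The set $S'_{t+1}=\{u\circ h':u\in S_t,\ h'\in\mathcal N_t(u)\}$ has at most $2^{2^{t+1}}$ elements. Multiplication by $h$ preserves distances, so for all $u\in S$ and $h\in\mathcal H$,

$$\operatorname{dist}(u\circ h,S'_{t+1})\le\operatorname{dist}(u,S_t)+\varepsilon_t.$$

Let $S'_0$ be any one point of $S\circ\mathcal H$. Since $\sum_t2^{t/2}\varepsilon_t\le C\sqrt d$, Lemma 3(b) yields Eq. 5.

Now put $\nu(a)=\sum_l|a_l|\|v_l\|$. For integers $j\ge1$, let $S^{(j)}=\{Va:\|Va\|\le1,\ \nu(a)\le j\}$. This set lies in the convex hull of at most $2L$ vectors of length at most $j$, so $\omega(S^{(j)})\le j\sqrt{2\ln 2L}$. Let $X_j$ be the supremum of $g\cdot u$ over $u\in S^{(j)}\circ\mathcal H$. It is a 1-Lipschitz function of $g$. By Gaussian concentration, $Z_0=\sup_j(X_j-\mathbb EX_j-j)_+$ satisfies

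$$\mathbb EZ_0^2\le\sum_{j\ge1}2e^{-j^2/2}\le2.$$

The claim is trivial if $Va=0$. Otherwise, scale $a$ so that $\|Va\|=1$. Then $\nu(a)\ge1$, and $j=\lceil\nu(a)\rceil\le2\nu(a)$. By Eq. 5, the left side of the claim is at most

$$X_j\le Z_0+j+C\big(j\sqrt{\ln 2L}+\sqrt d\big).$$

So $Z=C(1+Z_0)$ works. □

With Lemma 4, we can show that each stage inherits only a small fraction of the previous loss.

**LEMMA 5.** *There is a universal $C_0\ge1$ with the following property. Fix $p$, and let $p'$ be the predictor produced from it by a stage with $2n$ fresh examples. For every ensemble $F=W\boldsymbol h$,*

$$\mathbb ER(p')\le R(F)+\frac{5\lambda D(W)}n+\frac{C_0}\lambda R(p).$$

PROOF. After a test example is inserted at the random position, the stage still has $2n$ i.i.d. examples. They are independent of that position, which Boost does not see. Restore the ignored labels for the analysis. Then

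$$nL\,\mathbb ER(p')\le\mathbb E\sum_{i>n}\sum_l\ell\big(F_{\hat\mu,l}(x_i),Y_i(l)\big)=\mathbb E\big[J(F_{\hat\mu})+\Delta(F_{\hat\mu})\big],$$

where $\Delta(G)=2\sum_{i\le n}r_i\cdot G(x_i)-2\sum_{i>n}r_i\cdot G(x_i)$. For the fixed ensemble $F$ we have $\mathbb E\Delta(F)=0$, so $\mathbb EJ(F)=nL\,R(F)$. Lemmas 1 and 2 give

$$nL\,\mathbb ER(p')\le nL\,R(F)+4\lambda LD(W)+L+\mathbb E\sup_\mu\big[\Delta(F_\mu)-\lambda\Omega(\mu)\big]. \tag{6}$$

Swap examples $i$ and $n+i$ according to independent random signs, split the supremum into its two halves, and replace the signs by Gaussians using Jensen's inequality. This bounds the last term of Eq. 6 by

$$\mathbb E\sup_\mu\Big[4\sqrt{\pi/2}\sum_{i\le n}g_i\,r_i\cdot F_\mu(x_i)-\lambda\Omega(\mu)\Big]. \tag{7}$$

Let $V$ have rows $r_1,\dots,r_n$. Averaging Lemma 4 over $\mu$, and then using Cauchy–Schwarz and Eq. 2, we get

$$\begin{aligned}\sum_{i\le n}g_i\,r_i\cdot F_\mu(x_i)&\le Z\Big(\sqrt{d\operatorname{tr}(VQ_\mu V^\top)}+\sqrt{\ln 2L}\sum_lb_{\mu,l}\|v_l\|\Big)\\&\le Z\|V\|_{\mathrm F}\Big(\sqrt{d\|Q_\mu\|}+\sqrt{\ln 2L}\,\|b_\mu\|\Big)\le Z\|V\|_{\mathrm F}\sqrt{2\Omega(\mu)}.\end{aligned}$$

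Maximizing over the value of $\Omega$ bounds the supremum in Eq. 7 by $CZ^2\|V\|_{\mathrm F}^2/\lambda$. Given the data, $\mathbb EZ^2\le C$. Finally, $\mathbb E\|V\|_{\mathrm F}^2=nL\,R(p)$, because $p$ takes values in $[-1,1]^L$. Divide Eq. 6 by $nL$. □

**THEOREM 1.** *Let $0<\eta\le1$ and $\lambda=4C_0/\eta$. For every distribution and every ensemble $W\boldsymbol h$, the output of JHR satisfies*

$$\mathbb E\,err(p_K)\le\mathbb ER(p_K)\le(1+\eta)R(W\boldsymbol h)+\frac C\eta\cdot\frac{d\,(1+\Gamma(W)^2)+B(W)^2\ln(2L)}m.$$

PROOF. The stages use $2^{K+2}-4\le m$ examples. Put $e_j=\mathbb ER(p_j)$, so that $e_0=1$. Lemma 5, applied conditionally on the earlier stages, gives

$$e_j\le R(W\boldsymbol h)+5\lambda D(W)2^{-j}+(\eta/4)e_{j-1}.$$

Therefore

$$e_K\le\frac{R(W\boldsymbol h)}{1-\eta/4}+10\lambda D(W)2^{-K}+4^{-K}.$$

The theorem follows from $2^K>m/8$ and $D(W)\ge1$. □

For $L=1$ and separable data, Theorem 1 gives the optimal rate of [12] in expectation.

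### 3.4 Discussion on Efficiency

The values of earlier predictors on training instances can be cached with at most $mK$ runs of Boost. Each test instance then needs $K$ further runs. JHR thus makes polynomially many calls to the joint base learner, although the polynomial in Lemma 2 is large. If the hypotheses can be listed on the sample, as decision stumps can, a call solves one convex quadratic program per hypothesis. For richer classes it is an oracle assumption, like exact empirical risk minimization. Note also that $p_K$ is refitted for each test instance, so it is not itself a single ensemble.

## 4. LOWER BOUNDS

Section 4.1 prepares two constructions. Section 4.2 compares joint and separate learning, and Section 4.3 treats a fixed relationship. Sections 4.4 and 4.5 concern single-label base learners and uniform convergence.

### 4.1 Settings

Fix $d,L,B,\Gamma,\epsilon$. Call a distribution *admissible* for $\mathcal H$ if some ensemble has $B(W)\le B$, $\Gamma(W)\le\Gamma$ and margin loss at most $\epsilon/2$. Let $m_{\rm joint}$ be the least $m$ such that, for every $\mathcal H$ of VC-dimension at most $d$, some learner has expected Hamming loss at most $\epsilon$ on all admissible distributions. Define $m_{\rm sep}$ likewise for learners that predict label $l$ using only the instances and the training values of label $l$. Computation is unrestricted in both cases.

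We write $\chi_j(z)=(-1)^{j\cdot z}$ for $j,z\in\mathbb F_2^\nu$, and bound VC-dimensions by $\log_2|\mathcal H|$.

For the first construction, let $N=2^\nu$ and give $[q]\times\mathbb F_2^\nu$ the uniform distribution. The base class consists of the $2^qN$ functions $h_{v,j}(i,z)=v(i)\chi_j(z)$, where $v\in\{\pm1\}^q$. Draw independent uniform vectors $v_j$ and set

$$f=N^{-1/2}\sum_jh_{v_j,j},\qquad \kappa=10^5.$$

**LEMMA 6.** *Let the label be $\operatorname{sign}f$, and let $N\ge\kappa^2$. The expected margin loss of $\kappa f$ is at most $2/\kappa$. Every learner with at most $qN/100$ examples has expected error at least $0.08$, even with side information independent of $f$.*

PROOF. At each instance, $\sqrt Nf$ is a sum of $N$ independent signs, and takes each value with probability at most $N^{-1/2}$. The expected margin loss is thus at most $\Pr[|f|<1/\kappa]\le1/\kappa+N^{-1/2}$.

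Next, fix the training instances, the side information and the learner's coins. The learner then has at most $2^{qN/100}$ possible outputs $\hat y$. By Parseval's identity, for each fixed $\hat y$ the quantity $\mathbb E_x[\hat yf]$ is a linear combination of the signs $v_j(i)$ whose squared coefficients sum to $1/(qN)$. The subgaussian maximal inequality gives $\mathbb E[\hat yf]\le\sqrt{2\ln2/100}<0.12$ for the learner's output.

On the other hand, $\mathbb Ef^2=1$, and $\mathbb E|f|\ge1/\sqrt2$ by the sharp Khintchine inequality [26]. If $e$ is the expected error, Cauchy–Schwarz gives $\mathbb E[\hat yf]\ge1/\sqrt2-2\sqrt e$. Hence $e\ge0.08$. □

**LEMMA 7.** *For $n\ge1$ and $0<\delta\le1$, there is a set $\mathcal H_0\subseteq\{\pm1\}^n$ of size at most $3n^2/\delta$ with the following property. Whenever $\Pr_\sigma[w\cdot\sigma\ge\theta]\ge\delta$ for uniform $\sigma\in\{\pm1\}^n$, some $h\in\mathcal H_0$ has $w\cdot h\ge\theta$.*

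PROOF. Halfspaces cut out at most $2^{n^2+1}$ subsets of the cube [16]. A sample of $\lceil2n^2/\delta\rceil$ random points misses a given subset of measure at least $\delta$ with probability at most $e^{-2n^2}$. Take a union bound. □

### 4.2 Comparison Results

**THEOREM 2.** *Let $B\ge\Gamma\ge C$, $d\ge C\ln B$ and $0<\epsilon\le1/64$. Then*

$$m_{\rm joint}=\Theta\Big(\frac{\Gamma^2d+B^2\min\{d,\ln L\}}\epsilon\Big)\ \text{ if }L\ge B^4,\qquad m_{\rm sep}=\Theta\Big(\frac{B^2d}\epsilon\Big)\ \text{ if }L\ge B^2.$$

*The upper bounds hold for all $L\ge2$.*

PROOF. For the upper bounds, use Theorem 1 with $\eta=1/2$, either jointly or on each label separately. In the latter case, the complexities of the rows of $W$ average to $O(B^2d)$.

For the lower bounds, we give three random problems. In each, every label is the sign of a score distributed as $\kappa f$.

*(i) Identical labels.* Use one $f$ for all labels. Take $q=\lfloor d/2\rfloor$, and let $N$ be the largest power of two with $\kappa\sqrt N\le\Gamma-1$. Then $B(W)=\Gamma(W)=\kappa\sqrt N$ and $qN\ge c\Gamma^2d$. Lemma 6 applies to every learner.

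*(ii) Independent labels.* Use an independent copy of $f$ for each label. Take $q=\lfloor\frac12\min\{d,\log_2L\}\rfloor$, and let $N$ be the largest power of two with $\kappa\sqrt N\le B-1$. Then $qN\ge cB^2\min\{d,\ln L\}$. Lemma 6 applies to every learner, since the other labels are independent side information.

We must check that $\Gamma(W)$ is small. As $h_{-v,j}=-h_{v,j}$, we may express all scores over the hypotheses with $v(1)=1$. There are $k=2^{q-1}N\le L/2$ of these. Each row of $W$ has $N$ entries $\pm\kappa/\sqrt N$, whose signs are uniform and independent of their positions. For fixed $s\in\{\pm1\}^k$, the variables $X_l=(Ws)_l/\kappa$ are therefore independent and 1-subgaussian, and $\mathbb Ee^{X_l^2/4}\le\sqrt2$. The maximum in Eq. 1 is attained at a vertex, so

$$\Pr[\Gamma(W)>3\kappa]\le2^k\,2^{L/2}e^{-9L/4}\le4^{-L}.$$

*(iii) Translated labels.* Take $N$ as in (ii) and $q=\lfloor d/2\rfloor$, so that $qN\ge cB^2d$. Choose $t_1,\dots,t_L\in\mathbb F_2^\nu$, using each element at most $2L/N$ times. Give label $l$ the score $\kappa f(i,z+t_l)$. Then $W_{lj}=\kappa\chi_j(t_l)/\sqrt N$. Hence $B(W)=\kappa\sqrt N$, and $\Gamma(W)\le\sqrt2\kappa$ by Parseval's identity. Lemma 6 applies to every learner that treats the labels separately.

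In each case, by Lemma 6 and Markov's inequality, with probability at least $0.99$ the margin loss is at most $1/128$, $B(W)\le B-1$ and $\Gamma(W)\le\Gamma-1$. Condition on this event. With at most $qN/100$ examples, the expected Hamming loss is still at least $0.07>1/16$.

Finally, add an instance $x_0$ of mass $1-64\epsilon$, with all labels $+1$. Replace every base hypothesis by its two extensions to $x_0$, each receiving half its weight. Add the two hypotheses that equal 1 at $x_0$ and are constant elsewhere, each with weight $1/2$ in every label. The new scores equal 1 at $x_0$ and are unchanged elsewhere. Both norms grow by at most 1, the margin loss is at most $\epsilon/2$, and the VC-dimension is at most $q+\log_2N+2\le d$.

If $m\le qN/(12800\epsilon)$, then with probability at least $1/2$ at most $qN/100$ examples differ from $x_0$. The expected Hamming loss is then at least $64\epsilon\cdot\frac12\cdot\frac1{16}>\epsilon$. Cases (i) and (ii) bound $m_{\rm joint}$, and case (iii) bounds $m_{\rm sep}$. □

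For constant $\Gamma$, $L=B^2$ and $d\ge L\ln L$, joint learning saves a factor of order $L$. Case (i) shows that perfectly correlated labels may save nothing. Output correlation, which is the measure used in the analysis of [10], is therefore not what governs the saving.

### 4.3 Influence of a Fixed Relationship

Theorem 2 takes the worst case over relationships. The next result holds for each one.

**THEOREM 3.** *Let $A\in\mathbb R^{L\times k}$ have $\Gamma=\Gamma(A)\ge3$. Let $d\ge C\ln(L\Gamma)$ and $m\ge dL\Gamma^2$. There is a base class of VC-dimension at most $d$, containing the constant 1, for which every learner has expected Hamming loss at least*

$$\frac{c\,\Gamma^2d}{m\ln(eL)}$$

*on some distribution where a function $Ag+\beta$ has zero margin loss. Here $g_1,\dots,g_k\in\operatorname{conv}(\pm\mathcal H)$ and $\beta\in\{0,2\}^L$.*

PROOF. Let $s$ attain $\Gamma(A)$, and order the labels so that $t_l=|(As)_l|$ is nonincreasing. We have $\sum_lt_l^2=L\Gamma^2$, and the terms with $t_l<2$ contribute at most half of this. Since $\sum_{l\le L}1/l\le\ln(eL)$, some $l_0$ has

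$$t:=t_{l_0}\ge2,\qquad l_0t^2\ge\frac{L\Gamma^2}{2\ln(eL)}.$$

Take $n=qN$ instances, in $q=\lfloor d/8\rfloor$ blocks of size $N=\lfloor t^2/4\rfloor$. Apply Lemma 7 with $\delta=(3/32)^q$, and add the constant hypothesis. The class has at most $2^d$ elements.

Let $w\in\mathbb R^n$ have blocks $w_i$. By the Paley–Zygmund inequality and symmetry, each block independently satisfies $w_i\cdot\sigma_i\ge\|w_i\|/2\ge\|w_i\|_1/t$ with probability at least $3/32$. Hence $\max_{h\in\mathcal H_0}w\cdot h\ge\|w\|_1/t$ for all $w$. By separation, $\operatorname{conv}(\mathcal H_0)\supseteq[-1/t,1/t]^n$.

Draw $y\in\{\pm1\}^n$ uniformly and set $g_j=s_jy/t$. For $l\le l_0$, use $\beta_l=0$ and the label $\operatorname{sign}((As)_l)\,y$. For $l>l_0$, use $\beta_l=2$ and the label $+1$. All margins are at least 1.

Give mass $1/(2m)$ to each of $n-1$ instances, and the rest to the last one. Each light instance is unseen with probability at least $1/2$. The expected Hamming loss is thus at least $\frac{l_0}L\cdot\frac{n-1}{8m}$, and $n-1\ge cdt^2$. □

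Such functions are ensembles with $\Gamma(W)\le\Gamma(A)+2$. When $d\ge L\ln 2L$, JHR therefore attains $O(\Gamma^2d/m)$ on them without knowing $A$. In this regime, prior knowledge of the reuse matrix is worth at most a logarithmic factor in the worst case.

### 4.4 Single-Label Base Learners

A *single-label base learner* receives a real weight function $w$ on the instances and returns a maximizer of $w\cdot h$ over $\mathcal H$. This is exact weighted empirical risk minimization for arbitrary binary targets. A *$T$-call reduction* accesses $\mathcal H$ only through at most $T$ such calls, made during training or while predicting the test instance. It may choose the calls adaptively, evaluate the returned hypotheses everywhere, and combine them with unlimited computation. This covers binary relevance, chains, stacking, output codes and MAHR.

**THEOREM 4.** *Let $L$ be a power of two, $T\ge1$, $d\ge C\ln(2TL)$ and $m\le c\,dL/\ln(2TL)$. For every $T$-call reduction there are a base class of VC-dimension at most $d$, a single-label base learner for it, and a distribution on which the reduction has expected Hamming loss at least $1/5$. Yet some ensemble with $\Gamma(W)\le1$ and $B(W)\le\sqrt L$ has zero margin loss.*

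PROOF. Write $L=2^\nu$, $\delta=1/(20TL)$ and $q=\lfloor d/(4\log_2(1/\delta))\rfloor$. Give $[q]\times\mathbb F_2^\nu$ the uniform distribution. Let $\mathcal H_0$ come from Lemma 7 with threshold $\delta^q/q$. Draw independent uniform signs $y(i,z)$ and $\zeta(z)$. For $l,j\in\mathbb F_2^\nu$, define the labels and $L$ further hypotheses by

$$Y(l)=y(i,z)\chi_l(z),\qquad h_j(i,z)=y(i,z)\zeta(z)\chi_j(z).$$

The class $\mathcal H=\mathcal H_0\cup\{h_j\}_j$ has at most $4q^3L^2\delta^{-q}\le2^d$ elements. The matrix $W_{lj}=\frac1L\sum_z\zeta(z)\chi_l(z)\chi_j(z)$ is orthogonal, and $W\boldsymbol h=Y$. This gives the required ensemble.

Fix an exact base learner for $\mathcal H_0$. The base learner for $\mathcal H$ gives the same answer unless some $h_j$ is strictly better. We claim that, for fixed $w,y,j$,

$$\Pr_\zeta\Big[w\cdot h_j>\max_{h\in\mathcal H_0}w\cdot h\Big]<\delta. \tag{8}$$

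Put $w_i=(w(i,z)y(i,z))_z$. The vector $e=\zeta\chi_j$ is uniform on $\{\pm1\}^L$, and $w\cdot h_j=\sum_iw_i\cdot e$. Let $E$ be the set of $e$ for which the event in Eq. 8 holds, and suppose it has measure at least $\delta$. Put $\theta=\min_{e\in E}\sum_iw_i\cdot e$. Then $\theta>\max_{\mathcal H_0}w\cdot h$.

Draw independent uniform $e_1,\dots,e_q$. With probability at least $\delta^q$ they all lie in $E$. In that case, reading indices modulo $q$,

$$\sum_{t=0}^{q-1}\ \sum_iw_i\cdot e_{i+t}\ge q\theta,$$

so one of the $q$ inner sums is at least $\theta$. Each inner sum is distributed as $w\cdot\sigma$ for uniform $\sigma$. Hence $\Pr[w\cdot\sigma\ge\theta]\ge\delta^q/q$, which contradicts the choice of $\mathcal H_0$. This proves Eq. 8.

Now run the reduction with the base learner for $\mathcal H_0$. This run is independent of $\zeta$. By Eq. 8, it differs from the true run with probability at most $TL\delta=1/20$. As $m\le qL/2$, the test instance is unseen with probability at least $1/2$. Its sign $y(i,z)$ is then independent of the simulated run. The true expected Hamming loss is therefore at least $1/4-1/20$. Fix $y$ and $\zeta$ attaining this average. □

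On these problems, Theorem 1 gives Hamming loss $1/10$ from $O(d+L\ln 2L)$ examples, using polynomially many joint calls.

### 4.5 Failure of Uniform Convergence

One might hope to derive Theorem 1 from a margin bound that holds for all ensembles at once, as is customary in boosting. We show that this is impossible.

**LEMMA 8.** [7], as stated in [5]. *For all large $q$, there are $u_i,v_i\in\mathbb Z_6^q$ for $i\in[n]$, where $n\ge\exp(c\ln^2q/\ln\ln q)$, such that $u_i\cdot v_i=0$ and $u_j\cdot v_i\in\{1,3,4\}$ for $j\ne i$.*

**THEOREM 5.** *Let $L$ be a large power of two and $d=2L\log_2L$. There are a base class of VC-dimension at most $d$, a distribution, and a sample size*

$$d\exp\!\Big(\frac{c(\ln\ln L)^2}{\ln\ln\ln L}\Big)\le m\le L^2$$

*for which a sample-dependent ensemble $F=W\boldsymbol h$ with $D(W)\le Cd$ satisfies $\mathbb E[err(F)-2\hat R(F)]\ge1/20$. Here $\hat R$ is the margin loss on the sample.*

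PROOF. Write $L=2^q$, index the labels by $\mathbb F_2^q$, and take the vectors of Lemma 8. We may assume $n\le L$. By using dimension $q-1$ and appending 0 to each $u_i$ and 1 to each $v_i$, we may also assume $v_i\not\equiv0\pmod2$.

The instances are uniform on $[L]\times[n]$, all labels are $+1$, and $m=Ln/2$. Let $\sigma_{t,i}=0$ if $(t,i)$ occurs in the sample, and $\sigma_{t,i}=1$ otherwise. For $z\in\mathbb F_2^q$, define $\phi_z(t,i)\in\{-1,0,1\}$ by

$$\phi_z(t,i)\equiv\sum_j\sigma_{t,j}\,(1-u_j\cdot v_i)(-1)^{u_j\cdot z}\pmod3.$$

In exponents, subscripts and characters, the vectors are reduced modulo 2. For $j\ne i$ we have $(1-u_j\cdot v_i)(1+(-1)^{u_j\cdot v_i})\equiv0\pmod3$. Hence $\phi_z+\phi_{z+v_i}\equiv\pm\sigma_{t,i}\pmod 3$ at $(t,i)$. As an integer,

$$\phi_z(t,i)+\phi_{z+v_i}(t,i)=0\iff(t,i)\text{ occurs in the sample}. \tag{9}$$

Independently of the sample, draw a uniform sign $\xi_{i,z}=\xi_{i,z+v_i}$ for each $i$ and each pair $\{z,z+v_i\}$. For a large constant $C_1$, set

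$$G_l(t,i)=\frac1{\sqrt L}\sum_z\chi_l(z)\,\xi_{i,z}\,\phi_z(t,i),\qquad F_l(t,i)=1+C_1\big(1-\chi_l(v_i)\big)+10\,G_l(t,i).$$

For fixed $z$ and $t$, the value $\phi_z(t,i)$ is an affine function of $v_i$ modulo 3. So $\phi_z$ is one of at most $3^{(q+1)L}$ functions, whatever the sample. For each $z$ and each such function, put into $\mathcal H$ two binary hypotheses whose average is $\xi_{i,z}\phi_z$. Also include the $L$ hypotheses $(t,i)\mapsto\chi_l(v_i)$, one of which is constant. Then $|\mathcal H|\le3L\cdot3^{(q+1)L}\le2^d$, and $\mathcal H$ does not depend on the sample. The matrix $(\chi_l(z)/\sqrt L)$ is orthogonal, so $\Gamma(W)\le11+2C_1$. Together with $B\le\sqrt L\,\Gamma$, this gives $D(W)\le Cd$.

Fix the sample and average over $\xi$. Each $G_l(t,i)$ is a sum of $L/2$ independent signs with coefficients $\pm(\phi_z+\chi_l(v_i)\phi_{z+v_i})/\sqrt L$. There are three cases.

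- If $\chi_l(v_i)=-1$, the squared coefficients sum to at most 2. By Hoeffding's inequality, the expected margin loss is at most $1/100$ for large $C_1$.
- If $\chi_l(v_i)=1$ and the instance was seen, then $F_l=1$ by Eq. 9, and the loss is zero.
- If $\chi_l(v_i)=1$ and the instance was not seen, every coefficient has magnitude at least $1/\sqrt L$. The Erdős–Littlewood–Offord inequality [6] gives $\Pr[|G_l|\le1/10]\le(\sqrt L/10+1)\sqrt{2/L}\le1/5$. By symmetry, $\Pr[F_l<0]\ge2/5$.

Thus $\mathbb E\hat R(F)\le1/100$. At least half of the instances are unseen, and half of the labels have $\chi_l(v_i)=1$. So $\mathbb E\,err(F)\ge1/10$. Fix a suitable $\xi$, and note that $m/d=n/(4q)$. □

Here $D(W)/m$ is eventually smaller than every negative power of $\ln(Lm)$, while the gap remains constant. JHR avoids this obstacle because Eq. 3 never estimates the nonlinear part of the loss from one sample for use on another.

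## 5. CONCLUSION

We have determined what hypothesis reuse is worth in multi-label boosting. The complexity of the base class is multiplied by the joint norm $\Gamma^2$ in place of the per-label norm $B^2$, and a learner can obtain this saving without prior knowledge of the label relationship. The useful relationship is shared hypotheses with diverse weights. Exploiting it in general requires a base learner that examines the labels together.

Our bounds are in expectation, and the lower bounds are worst-case over base classes. It remains open to find the exact sample complexity for all $L<B^4$, and to attain the optimal rate with a single ensemble trained in a practical number of rounds.

## 6. REFERENCES

[1] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

[2] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

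[3] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

[4] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88, 2012.

[5] Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *Journal of the ACM*, 63(4), 2016.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

[7] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 20, 2000.

[8] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

[9] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

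[10] S.-J. Huang, Y. Yu, and Z.-H. Zhou. Multi-label hypothesis reuse. In *KDD*, 2012.

[11] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[12] K. G. Larsen and M. Ritzert. Optimal weak to strong learning. In *NeurIPS*, 2022.

[13] T. Liu, V. Vaikuntanathan, and H. Wee. Conditional disclosure of secrets via non-linear reconstruction. In *CRYPTO*, 2017.

[14] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39, 2011.

[15] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17, 2016.

[16] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[17] Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110, 2007.

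[18] G. Obozinski, M. J. Wainwright, and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 39, 2011.

[19] G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

[20] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49, 2012.

[21] J. Read, B. Pfahringer, G. Holmes, and E. Frank. Classifier chains for multi-label classification. *Machine Learning*, 85, 2011.

[22] H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

[23] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

[24] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37, 1999.

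[25] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

[26] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

[27] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[28] G. Tsoumakas and I. Katakis. Multi-label classification: An overview. *International Journal of Data Warehousing and Mining*, 3, 2007.

[29] G. Wu and J. Zhu. Multi-label classification: Do Hamming loss and subset accuracy really conflict with each other? In *NeurIPS*, 2020.

[30] M.-L. Zhang and Z.-H. Zhou. A review on multi-label learning algorithms. *IEEE Transactions on Knowledge and Data Engineering*, 26, 2014.

[31] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32, 2004.

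[32] Y.-F. Zhang and M.-L. Zhang. Tight and fast bounds for multi-label learning. In *ICML*, 2025.
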